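\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]

\newcommand{\vX}{{\bf X}}
\newcommand{\vZ}{{\bf Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Significance Testing along the Best Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Let $Y=m(\vX,\vZ)+\sigma(\vX,\vZ)\epsilon$, where $\vZ$ is a group of $s\ge2$ covariates. The ANOVA-type test for the significance of $\vZ$ orders the residuals by a linear projection of $\vZ$ and compares windows containing a fixed number $p$ of neighbors. We find the null limit of the standardized statistic maximized over all projections. This gives tests that remain valid however the projection is chosen from the data.

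For fixed $s$, under ten error moments and regularity conditions on the design density, the variance function and the null fit, the squared maximum centered at $2(s-1)\log n+(2s-3)\log\log n$ has a Gumbel limit. Random sign changes of the residuals reproduce this limit. If the error variance given $\vZ$ is constant, multiplying the nominal p-value of a large observed value $z$ by $\{6nz^2/(p(2p-1))\}^{s-1}$ is asymptotically valid for every such design, and the constant is exact when $s=2$. The limit law and the correction also hold for Chatterjee's rank correlation under independence.

For increasing $s=o(n/\log n)$, and designs whose one- and two-dimensional projections have bounded densities and second moments, the maximum is asymptotic to $\sqrt{2(s-1)\log n}$. This range of $s$ is exactly the one in which the largest spurious effect vanishes. For fixed $s$ and normal errors, the same quantity is the minimax detection boundary for local alternatives measured by their ANOVA noncentrality.

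\medskip
\noindent\textbf{Keywords:} Nonparametric regression; Lack-of-fit tests; Projection pursuit; Extreme values; Spurious correlation; Post-selection inference.

\section{Introduction}

Groups of covariates are often too large for their joint effect to be examined by smoothing. A common remedy is to summarize the group by one linear combination and look for an effect along it. A combination chosen without regard to the response can miss the effect entirely, so the response is usually allowed to guide the choice. The same observations then serve twice, and it becomes necessary to know how strong an apparent effect the choice alone can create.

High-dimensional one-way ANOVA (Akritas and Papadatos, 2004) yields a simple test along one covariate: the residuals are ordered, and windows of neighbors are treated as factor levels (Wang, Akritas and Van Keilegom, 2008). Zambom and Akritas (2012) carried this test over to groups, ordering the residuals by a nonlinear version of the supervised principal component of Bair, Hastie, Paul and Tibshirani (2006). Their argument for a normal null limit rests on a normal approximation that is uniform over deterministic directions. Uniformity of this kind does not control an arbitrary direction computed from the residuals. Protection against every rule requires the distribution of the maximum over directions, as in the post-selection inference of Berk et al.\ (2013). The same question arises for the rank correlation of Chatterjee (2021), another statistic built from neighbors in an ordering, whose limit theory (see Lin and Han, 2022) concerns covariates specified in advance.

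Other projection tests avoid this maximum. Escanciano (2006) integrates over directions. Lavergne and Patilea (2008) maximize a kernel statistic, but add a penalty that returns the maximizer to a prespecified direction under the null hypothesis. Where the maximum has been studied, the criterion is smooth in the direction. Johansen and Johnstone (1990) and Sun (1991) use tube formulas for projection pursuit, and Fan, Shao and Zhou (2018) treat spurious linear correlation. In increasing dimension, the work of Diaconis and Freedman (1984), Bickel, Kur and Nadler (2018) and Montanari and Zhou (2022, 2024) shows that projections of normal data with an atypical empirical distribution appear once $s$ is proportional to $n$. These results do not cover a statistic with fixed windows, which is discontinuous in the direction and decorrelates under a rotation of order $1/n$. We know of no earlier limit law for its maximum, even for $s=2$.

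The first part of this paper derives that law for a group of fixed size, allowing heteroscedasticity and an estimated null model. Two calibrations follow: one by sign changes, and one in closed form when the variance does not depend on the group. The second part lets the group grow, and shows that spurious effects of constant size appear already at $s\asymp n/\log n$. It also shows that, against alternatives with no smoothness restriction, no test can avoid the cost of searching for the direction.

Section \ref{sec:main} defines the statistic and gives its null distribution and the corrected p-values. Section \ref{sec:large} treats large groups and power. All proofs are in the Appendix.

\section{Model Checking along a Learned Direction}\label{sec:main}

\subsection{The Hypothesis and the Maximal Statistic}

The data are $n$ independent copies $(Y_i,\vX_i,\vZ_i)$ from the model
\[
Y=m(\vX,\vZ)+\sigma(\vX,\vZ)\epsilon ,
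\]
with $\epsilon$ independent of the covariates, $E\epsilon=0$ and $E\epsilon^2=1$. The group $\vZ$ has dimension $s\ge2$. We write $d=s-1$ and $\sigma_i=\sigma(\vX_i,\vZ_i)$. The null hypothesis is
\[
H_0:\ m({\bf x},{\bf z})=m_1({\bf x}),
\]
and $\hat\xi_i=Y_i-\hat m_1(\vX_i)$ are the residuals from the null fit.

Fix a window size $p\ge2$. For a unit vector $C\in\R^s$, let $R_i(C)$ be the rank of $\vZ_i^TC$. Directions that produce ties are excluded; a rule that returns one is understood to perturb it slightly. The $n-p+1$ sets of $p$ consecutive ranks are the cells of a balanced one-way layout. For $x\in\R^n$, let $MST$ and $MSE$ be the treatment and error mean squares of $x$ in this layout, and put
\[
T_C(x)=\tfrac12n(p-1)(MST-MSE).
\]
Let $A_C$ be the matrix with zero diagonal and off-diagonal entries $a_{ij}(C)=(p-|R_i(C)-R_j(C)|)_+$. Define
\[
Q_C(x)=\sum_{i<j}a_{ij}(C)x_ix_j,\qquad S_C^2(x)=\sum_{i<j}a_{ij}(C)^2x_i^2x_j^2 .
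\]
The form $Q_C$ is the leading part of $T_C$, and $S_C^2$ estimates its variance. The standardized statistic and its maximum are
\[
z(C)=T_C(\hat\xi)/S_C(\hat\xi),\qquad M_n=\max_Cz(C).
\]
Apart from the variance estimator, $z(C)$ is the statistic of Zambom and Akritas (2012). Since $z(C)=z(-C)$, we identify $C$ with $-C$. Thus angles lie in $[0,\pi/2]$, and $dC$ denotes surface measure on a hemisphere.

\subsection{Asymptotic null distribution}

We use the following conditions, in which $w({\bf z})=E\{\sigma^2(\vX,\vZ)\mid\vZ={\bf z}\}$.
\begin{description}
\item[(A1)] The function $\sigma$ lies between two positive constants, and $E|\epsilon|^{10}<\infty$. Neither these constants nor the law of $\epsilon$ depends on $n$.
\item[(A2)] The null fit is $\hat m_1(\vX_i)=\sum_jW_{ij}Y_j$, with weights depending only on the covariates. The largest absolute row and column sums of $W$ are $O_p(1)$, and
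\[
\max_{i,j}|W_{ij}|+\max_i\Big\{\sum_jW_{ij}m_1(\vX_j)-m_1(\vX_i)\Big\}^2=o_p\Big(\frac1{\sqrt n\log n}\Big).
\]
\item[(A3)] The law of $(\vX,\vZ)$ and the function $\sigma$ are fixed. The vector $\vZ$ has a density $f$ with $f({\bf z})\le Ke^{-|{\bf z}|/K}$ for some $K$, and $f$ and $wf$ are continuous almost everywhere.
\end{description}
Consider a local polynomial fit of order $q$ in $r$ covariates, with bandwidth $\lambda$. Under the usual conditions its weights are of order $(n\lambda^r)^{-1}$ and its bias is of order $\lambda^{q+1}$. The rates in (A2) then amount to $n\lambda^{2r}/(\log n)^2\to\infty$ and $n\lambda^{4(q+1)}(\log n)^2\to0$. A known $m_1$ is covered by subtracting it and taking $W=0$.

Let $f_C$ be the density of $\vZ^TC$, and put
\[
w_C(v)=E\{w(\vZ)\mid\vZ^TC=v\},\qquad\tau^2(C)=Ew_C(\vZ^TC)^2,\qquad c_p=\frac6{p(2p-1)} .
\]
With $\vZ'$ an independent copy of $\vZ$, define a norm on the $d$-dimensional space $C^\perp$ by
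\begin{equation}\label{norm}
\|t\|_C=\frac{c_p}{\tau^2(C)}\int f_C(v)^2w_C(v)\,E\big\{w(\vZ)|(\vZ-\vZ')^Tt|\ \big|\ \vZ^TC=\vZ'^TC=v\big\}\,dv .
\end{equation}
Let $B_C$ be the centered Gaussian field on $C^\perp$ with $B_C(0)=0$ and $\Var\{B_C(t)-B_C(t')\}=2\|t-t'\|_C$. In orthonormal coordinates, its Pickands constant and the integral of that constant are
\[
H(C)=\lim_{L\to\infty}L^{-d}E\exp\max_{t\in[0,L]^d}\{B_C(t)-\|t\|_C\},\qquad\Theta=\int H(C)\,dC .
\]
Finally, let $M_n^*$ be $M_n$ recomputed after multiplying the residuals by independent uniform random signs.

\begin{thm}\label{thm:main}
Let $s$ and $p$ be fixed, and assume $H_0$ and (A1)--(A3). Then $0<\Theta<\infty$, $M_n\to\infty$ in probability, and for every real $x$
\begin{equation}\label{gumbel}
P\big\{M_n^2-2d\log n-(2d-1)\log\log n\le x\big\}\to\exp\Big\{-\Theta\,\frac{(2d)^{d-1/2}}{\sqrt{2\pi}}\,e^{-x/2}\Big\}.
\end{equation}
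The same conclusions hold for $M_n^*$ conditionally on the data, with convergence in probability.
\end{thm}

Rejecting when $M_n$ exceeds the upper $\alpha$ quantile of $M_n^*$ therefore gives asymptotic level $\alpha$. Since $z(\hat C)\le M_n$, the same critical value is valid for every data-dependent direction $\hat C$.

The centering has a simple explanation. A rotation through a small angle $\theta$ transposes about $n^2\theta$ pairs of neighbors, and each transposition moves $z$ by a centered amount of order $n^{-1/2}$. The statistic is thus locally Brownian in the direction, and the sphere contains about $n^d$ nearly independent regions.

\subsection{Corrected p-values}

Computing $M_n^*$ is expensive unless $s$ is small. When $w$ is constant, an identity of integral geometry removes the design from the problem, and no maximization is needed. Define
\[
\pi_n(z)=\Big\{\frac{6nz^2}{p(2p-1)}\Big\}^{s-1}\{1-\Phi(z)\}\quad\mbox{for }z\ge\sqrt{2d},
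\]
and $\pi_n(z)=1$ for smaller $z$.

\begin{corol}\label{cor:free}
Assume the conditions of Theorem \ref{thm:main}, and let $w$ be constant. Then
\[
c_p^d/(d^d\,d!)\le\Theta\le c_p^d .
\]
Consequently, for every data-dependent direction $\hat C$ and every $\alpha\in(0,1)$,
\[
\limsup_nP\{\pi_n(z(\hat C))\le\alpha\}\le1-e^{-\alpha}<\alpha .
\]
If $s=2$, then $\Theta=c_p$ for every design satisfying (A3). In that case the probability tends to $1-e^{-\alpha}$ when $\hat C$ maximizes $z$.
\end{corol}

The next result concerns Chatterjee's coefficient. Let $r_1,\ldots,r_n$ be the ranks of the responses, listed in increasing order of $\vZ_i^TC$, and put $\rho_n(C)=1-3\sum_{i<n}|r_{i+1}-r_i|/(n^2-1)$.

\begin{corol}\label{cor:chat}
Let $s$ be fixed. Let $Y$ have a continuous distribution and be independent of $\vZ$, whose density satisfies (A3). Then (\ref{gumbel}) and the conclusions of Corollary \ref{cor:free} hold for $z(C)=\sqrt{5n/2}\,\rho_n(C)$, with $p=2$ and $w\equiv1$. In particular, for $s=2$,
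\[
P\Big\{\tfrac52n\big(\max_C\rho_n(C)\big)^2-2\log n-\log\log n\le x\Big\}\to\exp(-\pi^{-1/2}e^{-x/2}).
\]
\end{corol}

\noindent{\bf Remark} With a fixed number of groups, the corrected p-values can be used in the Bonferroni procedure, or in a single pass of the Benjamini and Yekutieli (2001) procedure. Both need only marginal validity for the null groups. The results above are asymptotic, and we do not bound the error of the approximation at a given $n$.

\section{Large Groups and Power}\label{sec:large}

\subsection{Groups of increasing size}

Now let $s$ depend on $n$, and replace (A3) by the following condition, which (A3) implies when $s$ is fixed.
\begin{description}
\item[(A4)] After an invertible affine change of coordinates, $E(\vZ^TC)^2\le K$ for every unit vector $C$, and all one- and two-dimensional orthogonal projections of $\vZ$ have densities bounded by $K$. The constant $K$ does not depend on $n$.
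\end{description}
Such a change of coordinates does not affect $M_n$. The condition holds for nondegenerate log-concave distributions. It also holds for independent coordinates with uniformly bounded densities and variances (Rudelson and Vershynin, 2015).

\begin{thm}\label{thm:large}
Let $p$ be fixed, and assume $H_0$, (A1), (A2) and (A4). If $s\ge2$ and $s\log n/n\to0$, then
\[
M_n\big/\sqrt{2(s-1)\log n}\to1\quad\mbox{in probability}.
\]
Moreover, $\max_C(MST-MSE)$, computed from the residuals, tends to zero in probability if and only if $s\log n/n\to0$.
\end{thm}

To first order, then, the critical value depends on neither the design, the variance function nor the window size.

\subsection{The cost of an unknown direction}

A known direction permits a bounded critical value, whereas $M_n$ needs one of size $\sqrt{2d\log n}$. One might hope to avoid this loss by sample splitting or some other device. To examine this, we condition on the design and suppose that
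\[
\hat\xi_i=Y_i=\mu_i+\sigma\epsilon_i,
\]
with standard normal errors and an unknown constant $\sigma\in[1/2,1]$. The quantity $v_0^2=\sum_{i<j}a_{ij}(C)^2$ does not depend on $C$, and $T_C(\mu)/(\sigma^2v_0)$ is the noncentrality along $C$. Consider the local alternatives
\[
{\cal A}_n(c)=\Big\{(\mu,\sigma):\ \max_i|\mu_i|\le\frac1{\log n},\ \ \max_C\frac{T_C(\mu)}{\sigma^2v_0}\ge c\sqrt{2d\log n}\Big\}.
\]

\begin{thm}\label{thm:power}
In this normal model, let $s$ and $p$ be fixed and assume (A4).
\begin{enumerate}
\item[(a)] If $c'<c$, then $P(M_n>c'\sqrt{2d\log n})\to1$ uniformly over ${\cal A}_n(c)$. In particular, for $c>1$ the test that rejects when $\pi_n(M_n)\le\alpha$ has minimum power tending to one.
\item[(b)] If $0<c<1$, then, on a set of designs whose probability tends to one, the minimum power of any test over ${\cal A}_n(c)$ is at most its rejection probability at $(\mu,\sigma)=(0,1)$ plus $o(1)$.
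\end{enumerate}
\end{thm}

The least favorable means vary on the scale of one window. Part (b) makes no claim about smaller classes of smooth alternatives.

\appendix
\section{Appendix}

Throughout, $K$ denotes a constant that may change from line to line, and $|x|$, $|x|_4$ and $|x|_\infty$ are the usual vector norms. The following facts are used repeatedly.
\begin{description}
\item[(F1)] Linear projections induce at most $n^{2s}$ orderings (Cover, 1967).
\item[(F2)] The entries of $A_C$ lie in $[0,p]$, and fewer than $2p$ in each row are nonzero. Moving or deleting one observation alters at most $K$ entries.
\item[(F3)] Let the $x_i$ be independent, centered and bounded by $b$. Let $(b_{ij})$ be symmetric, with $N$ nonzero entries, each bounded by $K$, and at most $K$ in each row. McDiarmid's inequality gives $|\sum_{i<j}b_{ij}x_ix_j|\le Kb^2\sqrt{Ny}$ with probability at least $1-2e^{-y}$. The same holds for inner products of vectors $x_i$.
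\item[(F4)] The Euclidean distance between the arrays $(a_{ij}x_ix_j)$ and $(a_{ij}y_iy_j)$ is at most $K(|x|_\infty+|y|_\infty)|x-y|$. It is also at most $K(|x|_4+|y|_4)|x-y|_4$.
\end{description}
We write
\[
\Gamma_x(C,C')=\sum_{i<j}a_{ij}(C)a_{ij}(C')x_i^2x_j^2,\qquad\Gamma=E\Gamma_\sigma,\qquad r_n(C,C')=\frac{\Gamma(C,C')}{\sqrt{\Gamma(C,C)\Gamma(C',C')}} .
\]
Note that $\Gamma(C,C)\asymp n$ and $r_n\ge0$. Let $G_n$ be a centered Gaussian field with covariance $r_n$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $\zeta$ be the truncated errors of Lemma \ref{lem:reduce}. Let $\cal N$ be a deterministic net of directions with mesh $n^{-2}$ and at most $n^K$ points, and write $C_0$ for the net point nearest to $C$. By Lemma \ref{lem:geom}(a) with $\eta=1/2$, the matrices $A_C$ and $A_{C_0}$ differ in $O_p(\sqrt{n\log n})$ entries. Both $|\zeta|_\infty$ and $|\hat\xi|_\infty$ are $O_p(n^{1/10})$. Hence (F1) and (F3), applied given the covariates, yield
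\begin{equation}\label{net}
Q_C(\zeta)-Q_{C_0}(\zeta)=O_p(n^{9/20}\log n),\qquad S_C^2(\hat\xi)-S_{C_0}^2(\hat\xi)=O_p(n^{9/10}\log n),
\end{equation}
uniformly in $C$.

Next, uniformly on ${\cal N}\times{\cal N}$,
\begin{equation}\label{cov}
|\Gamma_\sigma-\Gamma|+|\Gamma_\zeta-\Gamma_\sigma|+|\Gamma_{\hat\xi}-\Gamma_\zeta|=O_p(n^{9/10}\log n).
\end{equation}
For the first term, apply McDiarmid's inequality to the covariates, using (F2). For the second, apply it to the errors: the differences are $O(n^{2/5})$, and the conditional mean is $O(n^{1/5})$. For the third, note that $\Gamma_\zeta$ is an inner product of two arrays of norm $O_p(\sqrt n)$. By (F4) and Lemma \ref{lem:reduce}, each array moves by $O_p(n^{7/20})$ when $\zeta$ is replaced by $\hat\xi$.

Put $\tilde M_n=\max_{\cal N}Q_C(\zeta)/\sqrt{\Gamma(C,C)}$. By (\ref{cov}), the conditional covariance of the variables in this maximum is within $O_p(n^{-1/10}\log n)$ of $r_n$. Let $u=u_n\to\infty$ satisfy
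\begin{equation}\label{level}
n^du^{2d}\{1-\Phi(u)\}\to\lambda\in(0,\infty).
\end{equation}
This relation is unaffected by changing $u$ by $O(1/\log n)$. Lemmas \ref{lem:approx} and \ref{lem:extreme} therefore give $P(\tilde M_n\le u)\to e^{-\Theta\lambda}$. In particular, $\tilde M_n$ is positive and of order $\sqrt{\log n}$ with probability tending to one. Lemma \ref{lem:reduce}, (\ref{net}) and (\ref{cov}) now give $M_n=\tilde M_n+o_p(1/\log n)$. Thus
\begin{equation}\label{limit}
P(M_n\le u)\to e^{-\Theta\lambda}.
\end{equation}
For $u^2=2d\log n+(2d-1)\log\log n+x$ we have $\lambda=(2d)^{d-1/2}(2\pi)^{-1/2}e^{-x/2}$, which proves (\ref{gumbel}).

Given the data, the sign-changed residuals $\xi_i^*$ are independent and centered. They are bounded by $O_p(n^{1/10})$ and have total variance $O_p(n)$. Also $S_C(\xi^*)=S_C(\hat\xi)$, and (\ref{TQ}) below gives $T_C(\xi^*)=Q_C(\xi^*)+O_p(n^{1/5})$ uniformly. The conditional covariance of the $Q_C(\xi^*)$ is $\Gamma_{\hat\xi}$. By (\ref{cov}), the preceding argument applies conditionally on the data with $\xi^*$ in place of $\zeta$.
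\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:free}}]
Let $h(x)=\int f({\bf z})f({\bf z}-x)\,d{\bf z}$ be the density of $\vZ-\vZ'$. For constant $w$, (\ref{norm}) becomes $\|t\|_C=c_p\int_{C^\perp}|x^Tt|h(x)\,dx$. Put
\[
J(C)=\int_{(C^\perp)^d}|\det(x_1,\ldots,x_d)|\prod_{j=1}^dh(x_j)\,dx_1\cdots dx_d .
\]
We use two classical formulas; see Schneider and Weil (2008). The volume formula for zonoids says that the dual unit ball of $\|\cdot\|_C$ has volume $2^dc_p^dJ(C)/d!$. The linear Blaschke--Petkantschin formula says that $\int J(C)\,dC=(\int_{\R^s}h)^d=1$.

By Auerbach's lemma, $C^\perp$ has a basis $b_1,\ldots,b_d$ such that
\[
\max_j|t_j|\le\Big\|\sum_jt_jb_j\Big\|_C\le\sum_j|t_j| .
\]
Let $D=|\det(b_1,\ldots,b_d)|$. The dual ball lies between a cross-polytope of volume $2^d/(d!D)$ and a parallelepiped of volume $2^d/D$. Hence $1/D\le c_p^dJ(C)\le d!/D$.

The Pickands constant of the norm $\sum_j|t_j|$ is a product of one-dimensional constants, and so equals one. Slepian's inequality and the tail formula (\ref{pick}) below then give $d^{-d}/D\le H(C)\le1/D$. It follows that
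\[
c_p^dJ(C)/(d^dd!)\le H(C)\le c_p^dJ(C).
\]
Integration gives the bounds on $\Theta$, which coincide when $d=1$.

Finally, $\pi_n$ decreases on $[\sqrt{2d},\infty)$, and the solution of $\pi_n(u)=\alpha$ satisfies (\ref{level}) with $\lambda=\alpha/c_p^d$. The remaining statements follow from (\ref{limit}) and $z(\hat C)\le M_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:chat}}]
We need a version of the linearization of Angus (1995) that is uniform in $C$. We may take the $Y_i$ uniform on $[0,1]$, with empirical distribution function $F_n$. Let $\zeta_i(t)=I(Y_i\le t)-t$ and $U_C(t)=\sum_{i<j}a_{ij}(C)\zeta_i(t)\zeta_j(t)$, with $p=2$.

The ranks of $Y_i$ and $Y_j$ differ by $n\int(\zeta_i-\zeta_j)^2dF_n$. Also
\[
\sum_i\int\zeta_i^2\,dF_n=n\int\{F_n(1-F_n)+(F_n-t)^2\}\,dF_n=n/6+O_p(1).
\]
Thus $n\rho_n(C)=6\int U_C\,dF_n+O_p(1)$, uniformly in $C$.

Divide $[0,1]$ into $\lceil\sqrt n\,\rceil$ equal cells. Each $U_C(t)$ is a sum of two sums of independent centered terms. Apply Bernstein's inequality and (F1) on a grid of mesh $1/n$. Between grid points, $U_C$ changes by $O_p(\log n)$. It follows that $U_C=O_p(\sqrt{n\log n})$, and that its oscillation within a cell is $O_p(n^{1/4}\log n)$, both uniformly. The absolute errors of the empirical cell probabilities sum to $O_p(n^{-1/4})$. Therefore
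\[
n\rho_n(C)=6\sum_{i<j}a_{ij}(C)\langle\zeta_i,\zeta_j\rangle+O_p(n^{1/4}\log n),
\]
with the inner product of $L^2[0,1]$.

The $\zeta_i$ are independent, centered and bounded, and $E\langle\zeta_1,\zeta_2\rangle^2=1/90$. Given the design, the leading term of $\sqrt{5n/2}\,\rho_n(C)$ thus has covariance $\Gamma_\sigma/n$ with $\sigma\equiv1$. Since (F3) and Lemma \ref{lem:approx} allow vectors, the proof of (\ref{limit}) applies, and so does that of Corollary \ref{cor:free}. Note that $c_2=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:large}}]
Put $y=s\log n=o(n)$, and argue conditionally on the covariates.

\emph{Reduction to bounded errors.} Take $\zeta$ from Lemma \ref{lem:reduce}, a large constant $B$, and $b=(n/y)^{1/5}$. Split $\zeta_i$ according to whether $|\zeta_i|\le B$, $B<|\zeta_i|\le b$ or $|\zeta_i|>b$. Center the three parts, obtaining $\zeta=\zeta'+\zeta''+\zeta'''$.

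Since $E|\zeta'''|^2\le Knb^{-8}$, the Cauchy--Schwarz inequality shows that removing $\zeta'''$ changes every $Q_C$ by $O_p(nb^{-4})=o_p(\sqrt{ny})$. The pairs with $a_{ij}(C)\ne0$ split into at most $4p$ matchings, and the terms within one matching are independent. By Bernstein's inequality and (F1), removing $\zeta''$ changes every $Q_C$ by $O_p(\sqrt{ny}/B+b^2y)$. Here $b^2y=o(\sqrt{ny})$.

Let $v^2(C)=\Var Q_C(\zeta')$, which is of exact order $n$. By (F4), McDiarmid's inequality and (F1), $S_C(\hat\xi)/v(C)=1+O_p(1/B)+o_p(1)$ uniformly. The constants multiplying $1/B$ do not depend on $B$. It is therefore enough to prove the result for $V_C=Q_C(\zeta')/v(C)$, with $B$ fixed.

\emph{Tail probabilities.} Consider a sum of $N$ variables bounded by $A$, with a dependency graph of maximal degree $D$. Its $k$th cumulant is at most $2^{k-1}k^{k-2}N(D+1)^{k-1}A^k$ in absolute value (F\'eray, M\'eliot and Nikeghbali, 2016, Chapter 9). So, for $V=V_C$ or $V=V_C+V_{C'}$,
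\[
\log Ee^{tV}=\tfrac12t^2\Var V+O(|t|^3/\sqrt n),\qquad|t|\le\sqrt n/K .
\]
The G\"artner--Ellis theorem gives, uniformly in the directions,
\begin{equation}\label{md}
\log P(V>u)\sim-u^2/(2\Var V)\qquad\mbox{when }u\to\infty,\ u=o(\sqrt n).
\end{equation}

\emph{Upper bound.} Fix $\eta\in(0,1/2)$. There is a net of mesh $n^{-1-2\eta}$ whose size has logarithm at most $(1+2\eta+o(1))d\log n$. By (\ref{md}), the maximum of $V_C$ on it is at most $\sqrt{2(1+3\eta)d\log n}$ with probability tending to one. By Lemma \ref{lem:geom}(a), each $A_C$ differs from the matrix at the nearest net point in $o_p(n)$ entries. By (F1) and (F3), passing from the net to all directions adds $o_p(\sqrt y)$.

\emph{Lower bound.} A maximal set of directions with mutual angles at least $n^{-1+\eta}$ has size $N$, where $\log N\sim(1-\eta)d\log n$. By Lemma \ref{lem:geom}(b), the correlations between the corresponding $V_C$ are uniformly $o_p(1)$. Put $u^2=2(1-2\eta)d\log n$. By (\ref{md}), each $V_C$ exceeds $u$ with probability $e^{-u^2/2+o(u^2)}$. Any two of them both exceed $u$ with probability at most $e^{-u^2+o(u^2)}$. The second moment inequality yields
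\[
P(\max_CV_C>u)\ge e^{-o(u^2)} .
\]
We finish with the concentration argument of Frieze (1990). Changing one $\zeta_i'$ changes $\max_CV_C$ by at most $K/\sqrt n$. Hence the maximum deviates from its mean by $t$ with probability at most $2e^{-t^2/K}$. Its mean must then be at least $u-o(u)$, and the maximum is at least $u-o_p(u)$. Letting $\eta\to0$ proves the first assertion.

\emph{The threshold.} Since $S_C(\hat\xi)\asymp\sqrt n$ uniformly, the first assertion shows that $\max_C(MST-MSE)$ is of exact order $\sqrt{y/n}$ in probability when $y=o(n)$.

Conversely, suppose that $y/n$ is bounded away from zero along a subsequence on which this maximum tends to zero in probability. Choose $\eta_n\to0$, with $\eta_n\ge n^{-1/4}$, such that the maximum is at most $\eta_n$ with probability tending to one. Keep only the first $\lceil\eta_nn/\log n\rceil$ of the coordinates in (A4), and regard the others as part of $\vX$. The assumptions still hold, so these coordinates alone give a maximum of order $\sqrt{\eta_n}$. This is a contradiction.
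\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:power}}]
(a) Let $C$ maximize $T_C(\mu)$. By (\ref{TQ}), the quadratic form $T_C$ has bounded operator norm. Hence $T_C(Y)=T_C(\mu)+O_p(|\mu|)+O_p(\sqrt n)$. By (F4), $S_C(Y)=\sigma^2v_0\{1+o_p(1)\}$. Both statements are uniform over ${\cal A}_n(c)$, and they give the first claim. The critical value defined by $\pi_n$ is asymptotic to $\sqrt{2d\log n}$, which gives the second.

(b) We use a truncated second moment argument, as in Ingster and Suslina (2003). Choose $c<c_1<c_2<1$ and $0<\eta<1-c_2^2$. Take $N\asymp n^{(1-\eta)d}$ directions with mutual angles at least $n^{-1+\eta}$, and call their matrices $A_1,\ldots,A_N$. By Lemma \ref{lem:geom}(b), with probability tending to one the design satisfies $\tr(A_kA_l)\le Kn^{1-\eta/4}$ for all $k\ne l$. Fix such a design.

Put $\nu=c_1\sqrt{2d\log n}$ and $\delta=\nu/v_0$. Draw $k$ uniformly, draw $\mu$ from $N(0,\delta(A_k+pI))$, and set $\sigma^2=1-p\delta$. The matrix $A_k+pI$ is a covariance matrix, namely that of moving sums of length $p$. Along the $k$th direction, $T_C(\mu)=\delta v_0^2+O_p(\delta\sqrt n)$. Also $|\mu|_\infty=O_p(\sqrt{\delta\log n})$. This prior therefore gives ${\cal A}_n(c)$ probability tending to one.

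Given $k$, the law of $Y$ is $N(0,I+\delta A_k)$. Let $L_k$ be its density with respect to $N(0,I)$. Under that law, $\log L_k$ has mean $\nu^2/2+o(1)$ and variance $\nu^2$. So $\tilde L_k=L_kI(L_k\le n^{c_2^2d})$ satisfies $E_0\tilde L_k\to1$ and $E_0\tilde L_k^2=o(N)$. For $k\ne l$,
\[
E_0\tilde L_k\tilde L_l\le\det(I-\delta^2A_kA_l)^{-1/2}=\exp\{\tfrac12\delta^2\tr(A_kA_l)+O(n\delta^4)\}\to1 .
\]
Thus $N^{-1}\sum_k\tilde L_k\to1$ in $L^2$, and $N^{-1}\sum_kL_k\to1$ in $L^1$. The total variation distance between the mixture and $N(0,I)$ tends to zero, which proves (b).
\end{proof}

\begin{lemma}\label{lem:reduce}
For every $x\in\R^n$, with mean $\bar x$,
\begin{equation}\label{TQ}
|T_C(x)-Q_C(x)|\le K(|x|_\infty^2+n\bar x^2).
\end{equation}
Assume $H_0$, (A1), (A2) and $s\log n=o(n)$. There are variables $\zeta_i$ that, given the covariates, are independent and centered, with
\[
|\zeta_i|\le Kn^{1/10},\qquad E\zeta_i^2=\sigma_i^2\{1+O(n^{-4/5})\},\qquad E|\zeta_i|^{10}\le K .
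\]
They satisfy $|\zeta-\hat\xi|^2=o_p(\sqrt n/\log n)$ and $|\hat\xi|_\infty=O_p(n^{1/10})$. Moreover, $\max_C|T_C(\hat\xi)-Q_C(\zeta)|$ is $o_p(\sqrt{ns\log n})$, and it is $o_p(\sqrt n/\log n)$ if $s$ is fixed.
\end{lemma}

\begin{proof}
Put $N=n-p+1$. Let $\bar x_j$ be the window means, $\bar x_\cdot$ their average, and $n_{il}$ the number of windows containing both $i$ and $l$. Expanding the mean squares gives
\[
MST-MSE=\frac2{N(p-1)}\sum_{i<l}n_{il}x_ix_l+\frac p{N(N-1)}\sum_j\bar x_j^2-\frac{pN}{N-1}\bar x_\cdot^2 .
\]
Here $n_{il}=a_{il}$ except for at most $K$ pairs at the two ends, and $|\bar x_\cdot-\bar x|\le K|x|_\infty/n$. This proves (\ref{TQ}).

Let $b=n^{1/10}$, and let $\zeta_i$ be $\sigma_i$ times the centered version of $\epsilon_iI(|\epsilon_i|\le b)$. The stated moment properties follow from (A1). With probability tending to one, no $|\epsilon_i|$ exceeds $b$. The centering constant is $O(n^{-9/10})$, so on this event
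\[
\hat\xi=\zeta-W\zeta-\beta,
\]
where $\beta$ depends only on the covariates and $|\beta|_\infty^2=o_p\{1/(\sqrt n\log n)\}$. By (A2), $W$ has operator norm $O_p(1)$ and squared Frobenius norm $o_p(\sqrt n/\log n)$. This gives the bounds on $|\zeta-\hat\xi|$ and $|\hat\xi|_\infty$. By (\ref{TQ}), uniformly in $C$,
\[
T_C(\hat\xi)-Q_C(\zeta)=-\zeta^TA_C(W\zeta+\beta)+o_p(\sqrt n/\log n).
\]

Put $y=s\log n$. If $y>\sqrt n$, the Cauchy--Schwarz inequality bounds the first term on the right by $o_p(n^{3/4})=o_p(\sqrt{ny})$. Suppose that $y\le\sqrt n$. The conditional mean of that term is at most $Kn\max|W_{ij}|=o_p(\sqrt n/\log n)$ in absolute value. By the Hanson--Wright inequality (Rudelson and Vershynin, 2013), Hoeffding's inequality and (F1), its deviation from the mean is uniformly
\[
O_p\{b^2(n^{1/4}\sqrt y+y)\}=O_p(n^{9/20}\sqrt y).
\]
Both remaining claims follow.
\end{proof}

\begin{lemma}\label{lem:geom}
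Assume (A4) and $s\le n$. Let $\cal N$ be a deterministic set of at most $n^{Ks}$ directions.
\begin{enumerate}
\item[(a)] Let $\eta>0$. Uniformly over $C_0\in\cal N$ and $|C-C_0|\le n^{-1-2\eta}$, the matrices $A_C$ and $A_{C_0}$ differ in $O_p(n^{1-\eta}+\sqrt{ns\log n})$ entries.
\item[(b)] For directions $C,C'$ at angle $\theta>0$, the expected number of pairs with $a_{ij}(C)a_{ij}(C')>0$ is at most $Kn(n\theta)^{-1/4}$. Uniformly on ${\cal N}\times\cal N$, this number is within $O_p(\sqrt{ns\log n})$ of its expectation.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $h=n^{-1-\eta}$. Symmetrization and contraction give
\[
E\sup_{|t|\le1}\sum_i|\vZ_i^Tt|\le K(n+\sqrt{ns})\le Kn .
\]
So, uniformly, $|\vZ_i^T(C-C_0)|>h$ for only $O_p(n^{1-\eta})$ observations.

Next, count the observations whose projection on $C_0$ is within $2h$ of another projection. The expected count is at most $Kn^{1-\eta}$, and moving one observation changes the count by a bounded amount. By McDiarmid's inequality, it is $O_p(n^{1-\eta}+\sqrt{ns\log n})$ uniformly on $\cal N$. After deleting the observations of these two kinds, the two orderings agree. Now apply (F2).

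(b) We may assume $n\theta\ge1$. Let $L\ge1$, and consider pairs within $p$ ranks along $C$ whose projections differ by more than $L/n$. On average, at most $Kn/R^2$ of them have a projection outside $[-R,R]$. At most $KnR/L$ lie inside, because their gaps sum to at most $KR$. Taking $R=L^{1/3}$ gives the bound $KnL^{-2/3}$, and the same holds along $C'$.

Every other pair to be counted has both gaps at most $L/n$. By the bound on two-dimensional densities, the expected number of such pairs is at most $KL^2/\theta$. Taking $L=(n\theta)^{3/8}$ proves the first claim. The second follows from (F2) and McDiarmid's inequality.
\end{proof}

\begin{lemma}\label{lem:cov}
Assume (A1) and (A3), and let $\theta$ denote the angle between the arguments of $r_n$.
\begin{enumerate}
\item[(a)] $1-Kn\theta\le r_n\le K(n\theta)^{-1/4}$.
\item[(b)] Let $C_n\to C$, let $e_n\to e$ be unit vectors with $e_n\perp C_n$, and let $t_n\to0$ be positive. If $C_n'=C_n\cos(t_n/n)+e_n\sin(t_n/n)$, then
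\[
\{1-r_n(C_n,C_n')\}/t_n\to\|e\|_C .
\]
The limit is positive and continuous in $(C,e)$.
\item[(c)] For each $\varepsilon>0$, $\limsup_n\sup_{n\theta\ge\varepsilon}r_n<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\gamma^2=\Gamma(C,C)$, $\gamma'^2=\Gamma(C',C')$ and $D=\sum_{i<j}\{a_{ij}(C)-a_{ij}(C')\}^2\sigma_i^2\sigma_j^2$. Then
\begin{equation}\label{polar}
2\gamma\gamma'(1-r_n)=ED-(\gamma-\gamma')^2 .
\end{equation}
Choose the signs so that $C'=C\cos\theta+e\sin\theta$, with $e\perp C$. Call a pair of observations \emph{discordant} if $C$ and $C'$ order it differently. One ordering is obtained from the other by one transposition of neighbors for each discordant pair. Transposing neighbors $k,l$ changes $a_{kj}$ and $a_{lj}$ by $\pm1$ for the $p-1$ nearest observations $j$ on either side, and changes nothing else.

Use orthonormal coordinates beginning with $C,e$. The pair $\{1,2\}$ is discordant exactly when
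\[
\vZ_1={\bf z}_1=(v,x),\qquad\vZ_2={\bf z}_2=(v+y(x_1-x_1')\tan\theta,\ x'),
\]
for some $y\in(0,1)$, $v\in\R$ and $x,x'\in\R^d$. Thus, for bounded $g$ and $\theta\le1$,
\begin{equation}\label{swap}
E\{g(\vZ_1,\vZ_2);\,\mbox{discordant}\}=\tan\theta\int|x_1-x_1'|\,f({\bf z}_1)f({\bf z}_2)g({\bf z}_1,{\bf z}_2)\,dy\,dv\,dx\,dx' .
\end{equation}
By (A3), the integrand is dominated by a multiple of $e^{-(|v|+|x|+|x'|)/K}$.

(a) By (\ref{swap}), the expected number of discordant pairs is at most $Kn^2\theta$. The same bound therefore holds for $ED$ and for $|\gamma^2-\gamma'^2|$. The lower bound on $r_n$ follows from (\ref{polar}), and the upper bound from Lemma \ref{lem:geom}(b).

(b) Apply the above to $C_n,C_n'$, choosing coordinate frames that converge. Call $v$ \emph{regular} if $f_C(v)>0$ and both $f$ and $wf$ are continuous at almost every point of the hyperplane ${\bf z}^TC=v$. Almost every $v$ with $f_C(v)>0$ is regular. If $v$ is regular and $v_n\to v$, dominated convergence gives
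\[
f_{C_n}(v_n)\to f_C(v),\qquad w_{C_n}(v_n)\to w_C(v).
\]
Hence any fixed number of projections nearest to $v$, on either side, lie within $O_p(1/n)$ of $v$. The expectation of $\sigma_j^2$ for each of these observations tends to $w_C(v)$. Conditioning on one observation and summing over its $p-1$ successors gives
\begin{equation}\label{var}
\Gamma(C_n,C_n)/n\to\tau^2(C)\sum_{k=1}^{p-1}k^2=(p-1)\tau^2(C)/c_p .
\end{equation}

Call a discordant pair \emph{isolated} if its members are neighbors along $C_n$, and no other discordant pair has a member within $2p$ ranks of them. Transpose the isolated pairs first. They alter disjoint sets of entries, and each remaining transposition alters $D$ by at most $K$. Consequently
\[
D=\sum_{\{k,l\}\ {\rm isolated}}(\sigma_k^2+\sigma_l^2)\sum_{j\sim\{k,l\}}\sigma_j^2+O(\mbox{number of other discordant pairs}),
\]
where $j$ runs over the $p-1$ neighbors on each side.

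Fix $(y,v,x,x')$ with $v$ regular, and condition on the corresponding values of $\vZ_1,\vZ_2$. The expected number of other observations lying between these two, or discordant with either, is $O(t_n)$. By (\ref{swap}), the expected number of discordant pairs among the others with a member within $L/n$ of $v$ is $O(Lt_n)$. Letting $n\to\infty$ and then $L\to\infty$ shows that $\{1,2\}$ is isolated with conditional probability tending to one. The conditional expectation of the inner sum tends to $2(p-1)w_C(v)$.

We have $\binom n2\tan(t_n/n)\sim nt_n/2$. Dominated convergence in (\ref{swap}), and symmetry in the two observations, now give
\[
ED/(nt_n)\to2(p-1)\tau^2(C)\|e\|_C/c_p .
\]
By the bound in part (a), $(\gamma-\gamma')^2\le Knt_n^2$. So (\ref{polar}) and (\ref{var}) give the stated limit.

The limit is positive because $\vZ$ has a density. This argument, like (\ref{var}), applies along every convergent sequence or subsequence. Hence $\|e\|_C$ and $\tau^2(C)$ are continuous, and the convergence is uniform.

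(c) By (a), it suffices to consider $\varepsilon\le n\theta\le L$, with $L$ fixed. In this range (\ref{var}) gives $(\gamma-\gamma')^2=o(n)$, so we must show that $ED\ge n/K$.

By (A3), $f$ is bounded below by a positive constant on some ball, of radius $\rho$ say. Consider three observations in this ball with
\[
(\vZ_2-\vZ_1)^TC\in(5\rho\theta,6\rho\theta),\quad(\vZ_3-\vZ_2)^TC\in(0,\rho\theta/10),\quad(\vZ_2-\vZ_3)^Te>\rho/5 .
\]
This event has probability at least $\theta^2/K$. On it, the order is $1,2,3$ along $C$ and $1,3,2$ along $C'$. With conditional probability at least $(1-K\theta)^n$, which is bounded away from zero, no other observation comes between them in either order. In that case $a_{12}$ changes by one. Each entry arises in this way from at most two triples. Hence $ED\ge n^3\theta^2/K\ge n/K$.
\end{proof}

The next lemma is an invariance principle of the kind developed by Koike (2019, 2023). We include a short proof of the version needed here.

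\begin{lemma}\label{lem:approx}
Let $N\le n^K$, and let $G$ be a centered Gaussian vector in $\R^N$ with unit variances. Let $V$ be either a centered Gaussian vector, or a vector with coordinates
\[
V_k=n^{-1/2}\sum_{i<j}b_{ij}^k\langle\zeta_i,\zeta_j\rangle .
\]
In the second case, assume that each symmetric matrix $b^k$ has entries bounded by $K$, at most $K$ of them nonzero in each row. Assume also that the $\zeta_i$ are independent centered elements of a separable Hilbert space, with $|\zeta_i|\le Kn^{1/10}$ and $\sum_iE|\zeta_i|^2\le Kn$.

If the covariances of $V$ and $G$ differ entrywise by $o(1/\log^3n)$, then, uniformly in $u$ and with $\delta=1/\log n$,
\[
P(\max G\le u-\delta)-o(1)\le P(\max V\le u)\le P(\max G\le u+\delta)+o(1).
\]
\end{lemma}

\begin{proof}
Compose a smooth step function with $\beta^{-1}\log\sum_ke^{\beta x_k}$, where $\beta=2\log(2N)/\delta$, as in Chernozhukov, Chetverikov and Kato (2013). This gives a function $F$ with $I(\max x\le u)\le F(x)\le I(\max x\le u+\delta)$ and
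\[
\sum_{k,l}|\partial_{kl}F|\le K\log^3n,\qquad\sum_{k,l,m}|\partial_{klm}F|\le K\log^5n .
\]
It suffices to show that $EF(V)-EF(G)\to0$. Our bounds do not depend on the dimension of the Hilbert space, so we may take it to be finite.

Put $b=n^{1/10}$. Replace the $\zeta_i$, one at a time, by Gaussian vectors with the same covariances. The vector $V$ is affine in $\zeta_i$. Its coefficients are independent of $\zeta_i$ and have norm at most $Kn^{-1/2}\max_{j\ne i}|\zeta_j|$. The Taylor terms up to order two cancel in expectation, so the total error is at most
\[
K\log^5n\sum_ibE|\zeta_i|^2\,(b^2\log n/n)^{3/2}=O(n^{-1/10}\log^7n).
\]

We now have $V_k=\frac12g^TB_kg$, where $g$ is standard normal and $B_k$ is symmetric with zero trace. The operator norm of $B_k$ is at most $Kn^{-3/10}$, and its squared Frobenius norm is $2\Var V_k\le K$. Put $\Lambda_{kl}=\frac12g^TB_kB_lg$, whose mean is the covariance of $V_k$ and $V_l$. The Hanson--Wright inequality gives $E\max_{k,l}|\Lambda_{kl}-E\Lambda_{kl}|\le Kn^{-3/10}\log n$. With $G$ independent of $g$, Gaussian integration by parts gives
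\[
\frac d{dt}EF(\sqrt tV+\sqrt{1-t}\,G)=\frac12\sum_{k,l}E\big\{\partial_{kl}F(\sqrt tV+\sqrt{1-t}\,G)\,(\Lambda_{kl}-EG_kG_l)\big\}.
\]
This is $o(1)$ uniformly in $t\in(0,1)$. If $V$ is itself Gaussian, the same identity holds with $\Lambda$ equal to its covariance matrix.
\end{proof}

For the last lemma we use a result of Pickands (1969), in the form given by Chan and Lai (2006, Theorem 2.1). Let $U$ be a centered stationary Gaussian field on $\R^d$ with covariance $e^{-\|t\|}$, where $\|\cdot\|$ is a norm. Its Pickands constant $H$, defined as in Section \ref{sec:main}, is positive and finite. For every bounded Jordan measurable set $A$ of positive volume,
\begin{equation}\label{pick}
P(\sup_AU>u)\sim H\,{\rm vol}(A)\,u^{2d}\{1-\Phi(u)\},\qquad u\to\infty .
\end{equation}
For the norm $|t|$ on the line, $H=1$. Each $\|\cdot\|_C$ is a mixture of the functions $|x^Tt|$, so $e^{-\|t\|_C}$ is a covariance. The proof below follows the usual blocking method; compare Qiao and Polonik (2018).

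\begin{lemma}\label{lem:extreme}
Assume (A1) and (A3). Then $0<\Theta<\infty$. If $u\to\infty$ satisfies (\ref{level}), then $P(\max_CG_n(C)\le u)\to e^{-\Theta\lambda}$. The same limit holds for the maximum over a net of mesh $n^{-2}$.
\end{lemma}

\begin{proof}
By (\ref{pick}) and Slepian's inequality, the Pickands constant increases with the norm. It is multiplied by $a^d$ when the norm is multiplied by $a$. Lemma \ref{lem:cov}(b) then shows that $H(C)$ is continuous and positive, so $0<\Theta<\infty$.

By Lemma \ref{lem:cov}(a), Dudley's bound and the Borell--TIS inequality, the oscillation of $G_n$ over a ball of radius $2n^{-2}$ exceeds $n^{-1/4}$ with probability at most $Ke^{-\sqrt n/K}$. We may therefore pass freely between maxima over sets and over their $n^{-2}$-nets.

Fix a small $\eta>0$, and let $o_\eta(1)$ denote a quantity that tends to zero with $\eta$. Divide the directions into finitely many small pieces. Parametrize the $k$th piece by normalizing $C_k+t$, where $t$ ranges over a Jordan measurable subset of $C_k^\perp$. By Lemma \ref{lem:cov}(b) and compactness, the pieces and a number $\varepsilon>0$ can be chosen so that, for large $n$,
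\[
e^{-(1+\eta)n\|t-t'\|_{C_k}}\le r_n(t,t')\le e^{-(1-\eta)n\|t-t'\|_{C_k}}
\]
on every cube of side $\varepsilon/n$ meeting the $k$th piece. Tile the pieces by such cubes. By Slepian's inequality and (\ref{pick}), the probability that $G_n$ exceeds $u$ on one cube lies between
\[
(1\mp\eta)^dH(C_k)(\varepsilon/n)^d\{\lambda+o(1)\}.
\]
These probabilities sum to $\Theta\lambda+o_\eta(1)+o(1)$. Since $r_n\ge0$, Slepian's inequality bounds $P(\max G_n\le u)$ from below by the product of the corresponding probabilities for the cubes. Letting $\eta\to0$ gives
\[
\liminf_nP(\max G_n\le u)\ge e^{-\Theta\lambda}.
\]

For the opposite bound, put $\ell=\log^{16}n$. Shrink each cube about its center by the factor $1-\eta$. Keep only the cubes in blocks of side $\ell^2/n$ that lie inside the pieces and are separated by corridors of width $\ell/n$. The exceedance probabilities of the retained cubes still sum to $\Theta\lambda+o_\eta(1)+o(1)$.

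By Lemma \ref{lem:cov}(c), correlations between two distinct retained cubes are at most $1-c$, for some $c>0$. On the product of the two cubes, the field $G_n(C)+G_n(C')$ has variance at most $4-2c$ and bounded expected maximum. By the Borell--TIS inequality, both cubes contain an exceedance with probability at most
\[
\exp\{-(2u-K)^2/(8-4c)\}\le n^{-d-c'}
\]
for some $c'>0$, because $u^2\sim2d\log n$. A block contains $O(\ell^{2d})$ cubes. By Bonferroni's inequality, its exceedance probability is $1+o(1)$ times the sum of those of its cubes.

Between distinct blocks, Lemma \ref{lem:cov}(a) gives $r_n\le K/\log^4n$. By Lemma \ref{lem:approx}, applied on a net, we may replace the blocks by independent copies at the cost of changing $u$ by $O(1/\log n)$. This does not affect (\ref{level}). Hence
\[
\limsup_nP(\max G_n\le u)\le\exp\{-\Theta\lambda+o_\eta(1)\},
\]
and letting $\eta\to0$ completes the proof.
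\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Akritas, M. G. and Papadatos, N. (2004). Heteroscedastic one-way ANOVA and lack-of-fit tests. \emph{J. Amer. Statist. Assoc.} 99.

Angus, J. E. (1995). A coupling proof of the asymptotic normality of the permutation oscillation. \emph{Probab. Engrg. Inform. Sci.} 9.

Bair, E., Hastie, T., Paul, D. and Tibshirani, R. (2006). Prediction by supervised principal components. \emph{J. Amer. Statist. Assoc.} 101.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. \emph{Ann. Statist.} 41.

Bickel, P. J., Kur, G. and Nadler, B. (2018). Projection pursuit in high dimensions. \emph{Proc. Natl. Acad. Sci. USA} 115.

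Chan, H. P. and Lai, T. L. (2006). Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. \emph{Ann. Probab.} 34.

Chatterjee, S. (2021). A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.} 116.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41.

Cover, T. M. (1967). The number of linearly inducible orderings of points in $d$-space. \emph{SIAM J. Appl. Math.} 15.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12.

Escanciano, J. C. (2006). A consistent diagnostic test for regression models using projections. \emph{Econometric Theory} 22.

Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. \emph{Ann. Statist.} 46.

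F\'eray, V., M\'eliot, P.-L. and Nikeghbali, A. (2016). \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer.

Frieze, A. M. (1990). On the independence number of random graphs. \emph{Discrete Math.} 81.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Johansen, S. and Johnstone, I. M. (1990). Hotelling's theorem on the volume of tubes: some illustrations in simultaneous inference and data analysis. \emph{Ann. Statist.} 18.

Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. \emph{Ann. Statist.} 47.

Koike, Y. (2023). High-dimensional central limit theorems for homogeneous sums. \emph{J. Theoret. Probab.} 36.

Lavergne, P. and Patilea, V. (2008). Breaking the curse of dimensionality in nonparametric testing. \emph{J. Econometrics} 143.

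Lin, Z. and Han, F. (2022). Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031.

Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

Montanari, A. and Zhou, K. (2024). Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145.

Qiao, W. and Polonik, W. (2018). Extrema of rescaled locally stationary Gaussian fields on manifolds. \emph{Bernoulli} 24.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}

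Schneider, R. and Weil, W. (2008). \emph{Stochastic and Integral Geometry}. Springer.

Sun, J. (1991). Significance levels in exploratory projection pursuit. \emph{Biometrika} 78.

Wang, L., Akritas, M. G. and Van Keilegom, I. (2008). An ANOVA-type nonparametric diagnostic test for heteroscedastic regression models. \emph{J. Nonparametr. Stat.} 20.

Zambom, A. Z. and Akritas, M. G. (2012). Significance testing and group variable selection. arXiv:1205.6843.

\endgroup
\end{document}
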